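\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\err}{\mathcal E}
\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\negl}{O(N^{-\infty})}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\size}{size}
\DeclareMathOperator{\dv}{div}

\title{Sharp Lower Bounds in the Smoothed Analysis of the\\ Smallest Singular Value of Random Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $H$ be an $N\times N$ real matrix with independent, centered, sub-exponential entries of variance $1/N$, and let $G$ be an independent Gaussian matrix with the same normalization. Wang showed that for $N^{-1/2+\eps}\le\lambda\le1$, the smallest singular value of $H+\lambda G$ is within $N^{-2+o(1)}\lambda^{-2}$ of a random variable independent of $H$. We prove that no such coupling improves this rate by a power of $N$, whatever the entry distribution, when $N^{-1/2+\eps}\le\lambda\le N^{-\eps}$.

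For Gaussian $H$ we show that changing the noise does not help either. Any independent perturbation whose rank or squared Frobenius norm is at most $d$, with $1\ll d\ll N$, leaves a root-mean-square relative error of at least $(1-o(1))/(\sqrt8\,d)$. Gaussian noise attains this constant. Gaussian examples also show that the analogous overwhelming-probability estimate for the condition number fails with every polynomial error, and that Wang's restriction $M-N=N^{o(1)}$ for rectangular matrices is necessary.
\end{abstract}

\tableofcontents

\section{Introduction}

The smallest singular value $\sigma_1$ of a square matrix is its distance to the singular matrices. Through the condition number, it governs how many digits are lost in solving a linear system. For an $N\times N$ real Gaussian matrix $G$ with entries of variance $1/N$, Edelman \cite{Ede} proved that
\begin{equation}\label{e:edelman}
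\P(N\sigma_1(G)>r)\longrightarrow e^{-r-r^2/2}.
\end{equation}
This limit is universal \cite{TV,CL}.

Smoothed analysis asks what happens when a little noise is added to the data \cite{SST}. Wang \cite{Wan} studied random data $H$ and Gaussian noise $\lambda G$. His coupling of two singular value flows \cite[Theorem 6]{Wan} produces a variable $Y$, independent of $H$ and distributed as $\sqrt{1+\lambda^2}\,\sigma_1(G)$, such that
\begin{equation}\label{e:wang}
|\sigma_1(H+\lambda G)-Y|\prec\frac1{N^2\lambda^2},\qquad N^{-1/2+\eps}\le\lambda\le1 .
\end{equation}
Here $\prec$ allows factors $N^{o(1)}$; see Section \ref{s:notation}. Thus the noise erases the data from $\sigma_1$ up to a relative error of about $1/(N\lambda^2)$. The estimate is called optimal in \cite{Wan}, but no lower bound is proved there. One could try to improve it by changing the coupling, the law of $Y$, or the noise. We show that none of these changes gives a better rate.

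\subsection{Overview and contributions}

The estimate \eqref{e:wang} descends from Bourgade's analysis of Dyson Brownian motion \cite{Bou}. Heuristic arguments for the optimality of related relaxation estimates appear in \cite[Section 4.5]{BCH} and \cite[Section 1.1]{LX}. Landon and Xian \cite{LX} also prove a lower bound of a different kind, on the rate of universality at the soft edge. The closest result we know is due to Edelman, Guionnet and P\'ech\'e \cite{EGP}. For complex Gaussian noise of fixed strength, they use determinantal formulas to show that the data enter the hard edge at order $1/N$ through a linear statistic.

We treat real matrices and noise of vanishing strength, and in our first theorem the law of the noise is arbitrary. Discrete, low-rank and other inexpensive perturbations are known to give good conditioning in suitable settings \cite{TV2,SS,CDDR}, so it is natural to ask whether one of them erases the data faster than Gaussian noise. For Gaussian data, the answer is no even at the level of the leading constant. The Frobenius norm, which measures the noise here, also controls the decorrelation of eigenvectors in \cite{CEHK}.

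\subsection{Models and main results}

All matrices are real. As in \cite{Wan}, the entries $H_{ij}=N^{-1/2}h_{ij}$ are independent and, for some constant $\theta>0$,
\begin{equation}\label{e:class}
\E h_{ij}=0,\qquad \E h_{ij}^2=1,\qquad \P(|h_{ij}|>x)\le\theta^{-1}e^{-x^\theta}\quad(x>1).
\end{equation}
A matrix is \emph{Gaussian} if its entries are i.i.d.\ $\mathcal N(0,1/N)$, and $G$ is always a Gaussian matrix independent of $H$. We write $\sigma_1\le\dots\le\sigma_N$ for the singular values and $\kappa=\sigma_N/\sigma_1$.

\begin{definition}[Size of the noise]
We set $\size(W)=\Tr\big[W^\top W(1+W^\top W)^{-1}\big]$. This is at most $\|W\|_F^2$, and also at most the rank of $W$.
\end{definition}

\begin{definition}[Smoothing error]
For a random matrix $W$ independent of $H$, let
\[
\err(H,W)=\inf_Y\Big\|\,\E\big[\,|\log\sigma_1(H+W)-\log Y|\ \big|\ H\big]\Big\|_{L^2}.
\]
The infimum runs over all positive $Y$ independent of $H$, on any extension of the probability space.
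\end{definition}

So we average the relative error over the noise and then take the root mean square over the data. Our main result is a lower bound for every noise distribution.

\begin{theorem}\label{t:any}
Let $H$ be Gaussian, and let $d\to\infty$ with $d/N\to0$. Let $W$ be any random matrix independent of $H$ such that $\P(\size(W)>d)=o(1/d)$. Then
\begin{equation}\label{e:main}
\err(H,W)\ge\frac{1-o(1)}{\sqrt8\,d}.
\end{equation}
Moreover, there is an absolute constant $c>0$ such that, for large $N$, every $Y$ independent of $H$ satisfies
\begin{equation}\label{e:mainprob}
\P\Big(|\sigma_1(H+W)-Y|>\frac c{Nd}\Big)\ge\frac c{d^2}.
\end{equation}
\end{theorem}

For $W=\lambda G$ with $N^{-1}\ll\lambda^2\ll1$, we may take $d=(1+N^{-1/2})N\lambda^2$. The next theorem shows that \eqref{e:main} is then an asymptotic equality.

\begin{theorem}\label{t:gauss}
If $H$ is Gaussian and $N\lambda^2\to\infty$, then
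\[
\err(H,\lambda G)=(1+o(1))\,\frac{1+\lambda^2}{\sqrt2\,N\lambda^2(2+\lambda^2)}.
\]
The upper bound is achieved by a variable $Y$ distributed as $\sqrt{1+\lambda^2}\,\sigma_1(G)$.
\end{theorem}

With Gaussian noise, the lower bound holds for all entry distributions, including random signs. Put $S(X)=\log(N\sigma_1(X))$. A \emph{test function} is a fixed smooth $f:\R\to\R$ whose derivative is compactly supported and takes values in $[0,1]$. Define
\[
V_f(H,W)=\big(\Var\E[f(S(H+W))\mid H]\big)^{1/2}.
\]

\begin{theorem}\label{t:univ}
Let $H$ satisfy \eqref{e:class}, and let $N^{-1/2+\eps_0}\le\lambda\le N^{-\eps_0}$ for a fixed $\eps_0>0$. For every test function $f$,
\begin{equation}\label{e:univ}
N\lambda^2\,V_f(H,\lambda G)\longrightarrow\frac1{\sqrt8}\int_0^\infty f'(\log r)(1+r)e^{-r-r^2/2}\dd r .
\end{equation}
Consequently \eqref{e:main} and \eqref{e:mainprob} hold with $W=\lambda G$ and $d=N\lambda^2$. In this range, no $Y$ independent of $H$ improves \eqref{e:wang} by a power of $N$.
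\end{theorem}

Finally, we give three examples that limit the other smoothing statements of \cite{Wan}.

\begin{theorem}\label{t:limits}
Let $H$ be Gaussian.
\begin{enumerate}
\item[(i)] If $0<\lambda=o(\sqrt N)$, then $N\sigma_1(H+\lambda G)/\sqrt{1+\lambda^2}$ and $N\sigma_1(G)$ converge jointly to two independent variables with law \eqref{e:edelman}.
\item[(ii)] If $0<\lambda\le1$, then there is no constant $A$ and no $Y$ independent of $H$ such that $|\kappa(H+\lambda G)-Y|\prec N^A$.
\item[(iii)] If $H$ and $G$ are $M\times N$ with $N\le M\le2N$, then every $Y$ independent of $H$ satisfies $\|\sigma_1(H+G)-Y\|_{L^2}\ge(M-N)/(7N^2)$. Hence \eqref{e:wang} fails at $\lambda=1$ when $M-N\ge N^{\eps_0}$ for a fixed $\eps_0>0$.
\end{enumerate}
\end{theorem}

In \cite[Theorem 1]{Wan}, the same letter $G$ denotes the noise and the comparison matrix. By (i), that statement has to be read as the coupling \eqref{e:wang}. By (ii), the condition number estimate \cite[Theorem 3]{Wan} fails under both readings. Its proof treats $N\sigma_1(G)$ as bounded below with overwhelming probability, which it is not. By (iii), the range $M-N=N^{o(1)}$ in \cite[Theorem 5]{Wan} cannot be enlarged to a power of $N$.

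All our lower bounds concern comparison variables independent of the data, as the one in \cite{Wan} is. They do not address the rate of convergence of the unconditional law of $\sigma_1(H)$. We also do not treat the case in which both the data and the noise are non-Gaussian.

\subsection{Outline of proofs}

\begin{itemize}
\item Theorem \ref{t:any} is an inequality of Cram\'er--Rao type. We dilate the singular values of $H$ below the scale $d/N$ and compute the mean response of $\sigma_1(H+W)$. The response can fluctuate on a much larger scale than its mean. We cancel the fluctuation by pairing $H+W$ with the matrix obtained by reversing the sign of its smallest singular value.
\item For Theorem \ref{t:gauss} we compute the Wiener chaos expansion of the event $\{N\sigma_1>r\}$. It is encoded in the probability of this event under a correlated Wishart law, which is a one-parameter mixture of products.
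\item Theorem \ref{t:univ} follows the three-step strategy used in \cite{Wan}, applied to the conditional expectation in \eqref{e:univ}. Positivity of the singular value flow gives a gradient bound, and interpolation gives the extra precision needed for the Lindeberg exchange.
\end{itemize}

\subsection{Notation and organization}\label{s:notation}

Constants $c,C>0$ may change between lines and may depend on fixed quantities such as $f$. An error is $\negl$ if it is $O(N^{-D})$ for every $D$. An event has \emph{overwhelming probability} if its complement has probability $\negl$. We write $A\prec B$ if, for each $\eps>0$, $A\le N^\eps B$ with overwhelming probability. For a square matrix $M$ with singular values $x_k$, and $\eta>0$, set
\[
\xi(M)=M(M^\top M+\eta^2)^{-1},\qquad m(M)=m_\eta(M)=\frac1N\sum_k\frac\eta{x_k^2+\eta^2},\qquad \dot m=\partial_\eta m .
\]

Section \ref{s:cons} reduces the lower bounds to variance estimates. Sections \ref{s:any}, \ref{s:gauss} and \ref{s:univ} prove Theorems \ref{t:any}, \ref{t:gauss} and \ref{t:univ}. Sections \ref{s:cond} and \ref{s:rect} treat the condition number and rectangular matrices. The appendices contain standard tools and deferred proofs.

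\section{Consequences for Gaussian Approximation}\label{s:cons}

\begin{lemma}\label{l:coupling}
We have $\err(H,W)\ge V_f(H,W)$ for every $1$-Lipschitz $f$. For each test function $f$ there is $c>0$ such that every $Y$ independent of $H$ satisfies
\[
\P\big(N|\sigma_1(H+W)-Y|>cV_f\big)\ge cV_f^2 .
\]
\end{lemma}

\begin{proof}
The variable $\E[f(\log NY)\mid H]$ is constant. Therefore
\[
V_f\le\big\|\E[f(S(H+W))-f(\log NY)\mid H]\big\|_2,
\]
which gives the first claim. For a test function, $x\mapsto f(\log x)$ extends to a bounded Lipschitz function on $\R$. Hence $V_f^2\le C\,\E\big[1\wedge N^2|\sigma_1-Y|^2\big]$, which gives the second.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:limits}(i)]
Apply Theorem \ref{t:gauss} to the data $G$ and the noise $H/\lambda$, which is allowed because $N/\lambda^2\to\infty$. We obtain $Y$ independent of $G$ such that $\sigma_1(H+\lambda G)/Y\to1$ in probability. Both marginal limits are given by \eqref{e:edelman}.
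\end{proof}

\section{Smoothed Analysis with Arbitrary Noise}\label{s:any}

In this section $H$ is Gaussian and $\eta=d/N$. Until the proof of Theorem \ref{t:any}, $W$ is deterministic with $\size(W)\le d$, and $X=H+W$. All estimates are uniform in $W$.

\subsection{A statistic of the data}

Let $L=N\Tr H^\top\xi(H)-\dv\xi(H)$. Gaussian integration by parts gives
\begin{equation}\label{e:ibp}
\E[\Phi(H)L]=\E\langle\nabla\Phi(H),\xi(H)\rangle
\end{equation}
for Lipschitz $\Phi$. In particular $\E L=0$.

\begin{lemma}\label{l:L}
We have $\|L\|_2\le(1+o(1))N/(\sqrt2\,\eta)$. Also, $m(H)\to1$ in probability and $\P(m(H)\notin[\frac12,2])\le C/d^2$.
\end{lemma}

\begin{proof}
By Lemma \ref{l:calc},
\begin{equation}\label{e:loop}
N^{-2}L=1-\eta m-m^2+\frac{m/\eta+\dot m}{2N},\qquad|\dot m|\le m/\eta .
\end{equation}
Thus $\E L=0$ gives $\E m^2\le C$. The derivative $D\xi$ is symmetric, so integrating by parts again yields
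\begin{equation}\label{e:L2}
\E L^2=N\E\|\xi\|_F^2+\E\|D\xi\|_F^2\le\frac{N^2}\eta\E m+\frac{N^2}{2\eta^2}\E[m^2+\eta^2\dot m^2].
\end{equation}
Hence $\|L\|_2\le CN^2/d$. By \eqref{e:loop}, $m\to1$ in $L^2$, and Chebyshev's inequality gives the probability bound.

The same argument applies at the scale $(1+\delta)\eta$ for fixed $\delta\in(0,1)$. Since $m_{(1+\delta)\eta}-m_\eta=\delta\eta\dot m+O(\delta^2m)$, we get $\limsup\|\eta\dot m\|_2\le C\delta$. So $\eta\dot m\to0$ in $L^2$, and \eqref{e:L2} gives the stated constant.
\end{proof}

The main estimate is the following.

\begin{proposition}\label{p:response}
For every test function $f$,
\[
\eta^2\,\E[f(S(X))L]\ge\tfrac14\E f'(S(X))-o(1).
\]
\end{proposition}

\subsection{Reflection at the hard edge}

Write $X=\sigma uv^\top+X'$, where $\sigma=\sigma_1(X)$, the unit vectors $u,v$ have a uniformly random common sign, and $X'$ maps $v^\perp$ to $u^\perp$. Set
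\[
w=u^\top Wv,\qquad b_1=Wv-wu,\qquad b_2=W^\top u-wv,
\]
and let $W':v^\perp\to u^\perp$ be the compression of $W$. In the corresponding block decomposition,
\begin{equation}\label{e:blocks}
H=\begin{pmatrix}\sigma-w&-b_2^\top\\-b_1&H'\end{pmatrix},\qquad H'=X'-W'.
\end{equation}
Let $\beta_0,\beta_1,\beta_2$ be the quadratic forms of Lemma \ref{l:schur} for \eqref{e:blocks}. They depend only on $(u,v,X')$.

The Jacobian of the singular value decomposition is $\prod_{i<j}|x_i^2-x_j^2|$, in dimension $N$ as well as in dimension $N-1$. Hence $(\sigma,u,v,X')$ has density
\begin{equation}\label{e:density}
c_N\one_{\sigma_1(X')>\sigma}\det(X'^\top X'-\sigma^2)\exp\Big(-\frac N2\big[(\sigma-w)^2+|b_1|^2+|b_2|^2+\|H'\|_F^2\big]\Big).
\end{equation}
Setting $\sigma=0$ gives a measure on $(u,v,X')$. Its mass is at most $N$, by Fatou's lemma and the bound $\P(\sigma\le x)\le Nx$ of Lemma \ref{l:mono}. Let $\nu$ be its normalization. If $N\sigma\le K$ for a fixed $K$ and $\|H\|\le3$, then $|w|\le4$, so \eqref{e:density} is at most $e^{4K}$ times its value at $\sigma=0$. Therefore, for $\phi\ge0$,
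\begin{equation}\label{e:dom}
\E\big[\phi(u,v,X');\,N\sigma\le K,\ \|H\|\le3\big]\le Ke^{4K}\,\E_\nu\phi .
\end{equation}

The next two lemmas are proved in Appendix \ref{a:any}.

\begin{lemma}\label{l:nu}
Let $\Omega'=\{\frac13\le m(H')\le3\}$. Then
\[
\E_\nu w^2+\E_\nu\big[(|\beta_0|\wedge\eta)^2;\Omega'\big]\le C\eta^2/d .
\]
For each fixed $\delta>0$, we also have $\nu\big(\Omega'\cap\{\beta_1\vee\beta_2>(1+\delta)\eta/m(H')\}\big)\to0$.
\end{lemma}

\begin{lemma}\label{l:tight}
We have $\lim_{K\to\infty}\limsup_N\sup_W\P(|S(X)|>K)=0$.
\end{lemma}

\begin{proof}[Proof of Proposition \ref{p:response}]
Write $S=S(X)$, and choose $K$ so that $f'(S)=0$ when $N\sigma>K$. By \eqref{e:ibp} and Lemma \ref{l:schur},
\[
\E[f(S)L]=\E\Big[f'(S)\frac{a(\sigma)}\sigma\Big],\qquad a(x)=\frac{x-x_0}{(x-x_0)^2+\gamma^2},
\]
where $x_0=w+\beta_0$ and $\gamma^2=(\eta+\beta_1)(\eta+\beta_2)\ge\eta^2$.

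Now replace $u$ by $-u$, keeping $\sigma,v,X'$ fixed. This reverses the signs of $w,b_2,\beta_0$ and preserves $b_1,H',\gamma$. It therefore turns $a(\sigma)$ into $-a(-\sigma)$ and multiplies \eqref{e:density} by $e^{-2N\sigma w}$. Averaging over the two signs gives the exact identity
\[
\eta^2\E[f(S)L]=\E[f'(S)(T_1+T_2)],
\]
where
\[
T_1=\eta^2\,\frac{a(\sigma)-a(-\sigma)}{2\sigma},\qquad T_2=\eta^2\,\frac{a(\sigma)+a(-\sigma)}{2\sigma}\tanh(N\sigma w).
\]
Let $\Omega=\{\|H\|\le3,\ \frac12\le m(H)\le2\}$. Then $\P(\Omega^c)\le C/d^2$. Since $m(H')=m(H)+O(1/d)$, we have $\Omega\subset\Omega'$.

The bound $|a'|\le\gamma^{-2}$ gives $|T_1|\le1$. By \eqref{e:dom} and Lemmas \ref{l:L} and \ref{l:nu}, outside an event of probability $o(1)$ the condition $N\sigma\le K$ implies
\[
\sigma+|x_0|=o(\eta),\qquad\gamma\le(2+o(1))\eta .
\]
In that case $a'=(1+o(1))\gamma^{-2}$ on $[-\sigma,\sigma]$, and so $T_1\ge\frac14-o(1)$.

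For the second term we use $\eta^2|a(x)|\le|x-x_0|\wedge\eta$, which gives
\[
|T_2|\le N|w|\big(\sigma+|w|+|\beta_0|\wedge\eta\big)\qquad\text{and}\qquad|T_2|\le d|w| .
\]
On $\Omega$, the first bound, \eqref{e:dom}, Lemma \ref{l:nu} and Cauchy--Schwarz give a contribution $O(N\eta^2/d)=O(d/N)$. On $\Omega^c$, the second bound, the inequality $|w|\le\sigma+\|H\|$ and the Gaussian tail of $\|H\|$ give a contribution $O(1/d)$. Both tend to zero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:any}]
Since $L$ is a centered function of $H$, we have $V_f\|L\|_2\ge\E[f(S(H+W))L]$. Condition on $W$. The event $\size(W)>d$ contributes $o(\|L\|_2/d)$. Proposition \ref{p:response} and Lemma \ref{l:L} then give
\begin{equation}\label{e:Vlower}
V_f(H,W)\ge\frac{\E f'(S(H+W))-o(1)}{\sqrt8\,d}.
\end{equation}
Take $f'=1$ on $[-K,K]$ and apply Lemmas \ref{l:tight} and \ref{l:coupling}. A fixed large $K$ gives \eqref{e:mainprob}, and letting $K\to\infty$ gives \eqref{e:main}.
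\end{proof}

\section{Optimality of Gaussian Noise}\label{s:gauss}

Let $H$ be Gaussian. Put $q=(1+\lambda^2)^{-1}$, $X=\sqrt q\,(H+\lambda G)$ and $M=NX^\top X$. The rate in Theorem \ref{t:gauss} is
\[
\Gamma=\frac q{\sqrt2\,N(1-q^2)}\to0,\qquad\text{and}\qquad\Gamma^2=\frac1{2N^2}\sum_{k\ge1}kq^{2k}.
\]

\subsection{Chaos expansion}

We equip symmetric functions with the inner product for which the power sum monomials $\prod_kp_k^{n_k}$ are orthogonal, with squared norms $\prod_k(2k)^{n_k}n_k!$. Thus
\begin{equation}\label{e:fock}
\Big\|\exp\sum_kc_kp_k\Big\|^2=\exp\sum_k2kc_k^2 .
\end{equation}
The zonal polynomials $C_\mu$ form an orthogonal basis. Restriction to $N$ variables kills exactly those with more than $N$ parts, and the others satisfy $\|C_\mu\|^2=|\mu|!\,C_\mu(I_N)/(N/2)_\mu$; see \cite[Chapter VII]{Mac}. We give symmetric polynomials in $N$ variables the quotient norm. Restriction is then a contraction, and an isometry in degrees at most $N$.

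Let $\phi(M)\in L^2$ depend only on the spectrum of $M$. Let $\hat\phi(Z)$ be its mean under the Wishart law with $N$ degrees of freedom and covariance $1-Z$, and let $\hat\phi_k$ be the degree $k$ part of the Taylor series at $Z=0$.

\begin{lemma}\label{l:chaos}
We have $\Var\E[\phi(M)\mid H]=\sum_{k\ge1}q^{2k}\|\hat\phi_k\|^2$.
\end{lemma}

\begin{proof}
The generalized Laguerre polynomials $L_\mu=L_\mu^{-1/2}(M/2)$ form an orthogonal basis of the spectral functions. Their norms and generating function \cite[Section 7.6]{Mui} give
\[
\E L_\mu^2=|\mu|!\,C_\mu(I_N)(N/2)_\mu,\qquad\hat\phi(Z)=\sum_\mu\frac{\E[\phi L_\mu]}{|\mu|!\,C_\mu(I_N)}C_\mu(Z).
\]
Hence $\|\hat\phi_k\|^2=\sum_{|\mu|=k}\E[\phi L_\mu]^2/\E L_\mu^2$. As a polynomial in $X$, $L_\mu$ has degree $2|\mu|$. By orthogonal invariance it is orthogonal to all polynomials of lower degree. It therefore lies in the Wiener chaos of order $2|\mu|$, on which conditioning on $H$ acts by the factor $q^{|\mu|}$.
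\end{proof}

We apply this to $\phi=\one\{M>s\}$ with $s=r^2/N$, which is the indicator of $\{N\sigma_1(X)>r\}$. The calculation uses the classical shift of the Wishart density \cite{Ede}. Other formulas for correlated Wishart gap probabilities are in \cite{WG}.

Let $\tau$ be the inverse square of a standard normal variable, and define
\begin{gather*}
R=e^{-r^2/2}(1+s\tau)^{-N/2},\qquad\alpha_k=\frac s2+\frac{1-(1+s\tau)^{-k}}{2k},\\
\Lambda=2N\alpha_1=-r\partial_r\log R .
\end{gather*}

\begin{lemma}\label{l:mixture}
There are nonnegative spectral functions $\phi_\tau$ such that $\phi=\E_\tau\phi_\tau$ almost everywhere and $\hat\phi_\tau(Z)=R\exp\big(-\sum_k\alpha_k\Tr Z^k\big)$.
\end{lemma}

\begin{proof}
With $\Theta=(1-Z)^{-1}$, the Wishart density is a constant multiple of
\[
(\det\Theta)^{N/2}(\det M)^{-1/2}e^{-\Tr\Theta M/2}.
\]
Write $(\det M)^{-1/2}$ as a multiple of $\int e^{-x^\top Mx/2}\dd x$. Shift $M$ by $s$, integrate over the positive definite cone, and substitute $x=\Theta^{1/2}y$. This gives
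\[
\hat\phi(Z)=c_N\int_{\R^N}(1+|y|^2)^{-(N+1)/2}e^{-\Tr\Theta T_y/2}\dd y,\qquad T_y=s(1+yy^\top).
\]
Taking $s=0$ shows that the weight is a probability density. It is the multivariate Cauchy law of $y=\sqrt\tau g$, with $g$ a standard normal vector.

Another shift shows that $e^{-\Tr\Theta T_y/2}$ is the Wishart mean of
\[
\psi_y(M)=\one\{M>T_y\}\sqrt{\det M/\det(M-T_y)}.
\]
By uniqueness of Laplace transforms, $\phi=\E_y\psi_y$ almost everywhere. Put $\phi_\tau=\E_g\psi_{\sqrt\tau g}$. Then $\hat\phi_\tau=e^{-s\Tr\Theta/2}\det(1+s\tau\Theta)^{-1/2}$, and expanding the logarithm in $Z$ completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{t:gauss}}

The definitions give
\begin{equation}\label{e:alpha}
\frac\Lambda{2N}\Big(1-\frac{k\Lambda}{2N}\Big)\le\alpha_k\le\frac\Lambda{2N},\qquad r^2\le\Lambda\le r^2(1+\tau),\qquad R\le e^{-\Lambda/2}.
\end{equation}
Also $\E_\tau R=\P(N\sigma_1(X)>r)$, so $\E_\tau[R\Lambda]\dd r/r$ is the law of $N\sigma_1(X)$.

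\emph{Upper bound.} Let $V(r)$ be the standard deviation of $\P(N\sigma_1(X)>r\mid H)$. Split the mixture in Lemma \ref{l:mixture} according to whether $\Lambda\le\Gamma^{-1/2}$. Both parts take values in $[0,1]$. For the first part we use Lemma \ref{l:chaos}, the triangle inequality and \eqref{e:fock}, noting that
\[
\Big\|\exp\Big(-\sum_k\alpha_kq^kp_k\Big)-1\Big\|\le\big(e^{\Gamma^2\Lambda^2}-1\big)^{1/2}\le\Gamma\Lambda e^{\Gamma/2}.
\]
The second moment of the second part is at most its mean. Hence
\[
V(r)\le\Gamma e^{\Gamma/2}\E_\tau[R\Lambda]+\E_\tau\big[R;\Lambda>\Gamma^{-1/2}\big]^{1/2}.
\]
By \eqref{e:alpha}, the last expectation is at most
\[
e^{-\Gamma^{-1/2}/4}e^{-r^2/4}\,\P\big(r^2(1+\tau)>1\big)\le Cre^{-\Gamma^{-1/2}/4}e^{-r^2/4}.
\]
So, uniformly over measurable $h$ with values in $[0,1]$,
\begin{equation}\label{e:Vupper}
\int_0^\infty h(\log r)V(r)\frac{\dd r}r\le\Gamma\big(\E h(S(X))+o(1)\big).
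\end{equation}
Let $\Psi$ be the distribution function of $\sigma_1(H+\lambda G)$, and $\Psi_H$ its conditional distribution function given $H$. Both are continuous. The variable $Y=\Psi^{-1}(\Psi_H(\sigma_1(H+\lambda G)))$ is independent of $H$, has the required law, and satisfies
\[
\E\big[|\log\sigma_1(H+\lambda G)-\log Y|\ \big|\ H\big]=\int_0^\infty|\Psi_H(x)-\Psi(x)|\frac{\dd x}x .
\]
Minkowski's inequality and \eqref{e:Vupper} with $h=1$ give $\err\le(1+o(1))\Gamma$.

\emph{Lower bound.} Apply Lemma \ref{l:chaos} to
\[
\phi=S(X)=\int_0^\infty\big(\one_{N\sigma_1(X)>r}-\one_{1>r}\big)\frac{\dd r}r .
\]
For $k\le N$, the coefficient of $p_k$ in $\hat\phi_k$ is $-\int\E_\tau[R\alpha_k]\dd r/r$. For each $\tau$ we have $\int R\Lambda\dd r/r=1$ and $\int R\Lambda^2\dd r/r\le\int_0^1(-2\log R)\dd R=2$. By \eqref{e:alpha}, the coefficient has absolute value at least $(1-k/N)/(2N)$. Lemma \ref{l:coupling} now gives
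\[
\err^2\ge\frac1{2N^2}\sum_{k\le N}kq^{2k}(1-k/N)^2=(1-o(1))\Gamma^2,
\]
because $N(1-q)\to\infty$. \qed

\medskip
Since $f'\ge0$, Minkowski's inequality and \eqref{e:Vupper} also bound $V_f$ from above. Together with \eqref{e:Vlower} and \eqref{e:edelman}, this proves \eqref{e:univ} for Gaussian $H$.

\section{Universality of the Lower Bound}\label{s:univ}

Set $t=\lambda^2$, $d=Nt$, $\delta=\eps_0/100$ and $n=N^{\delta/10}$. We regard an orthogonally bi-invariant function $\Phi$ as a function of the ordered singular values $x$, and write
\[
\partial_k=\frac\partial{\partial x_k},\qquad P_s\Phi(A)=\E\Phi(A+\sqrt s\,G),\qquad g_\eta(x)=\frac{2\eta x}{N(x^2+\eta^2)^2}.
\]
Note that $\partial_km_\eta=-g_\eta(x_k)$. We identify a configuration $0\le a_1\le\dots\le a_N$ with a diagonal matrix.

\subsection{A gradient bound for the singular value flow}

The first lemma is a differential form of \'Sniady's comparison theorem \cite{Sni,BKMS}. We prove it by an expansion of the kind used for correlation inequalities \cite{Gin}, because we also need the form of the densities.

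\begin{lemma}\label{l:pos}
Fix $a$, $j$ and $s>0$. There are positive measures $\omega_1,\dots,\omega_N$, each bounded by the law of the singular values of $a+\sqrt s\,G$, such that
\[
\partial_jP_s\Phi(a)=\sum_k\int\partial_k\Phi\dd\omega_k
\]
for every Lipschitz $\Phi$. The density of $\omega_k$ is $I_k(x)e^{-N|x|^2/2s}\prod_{i<l}(x_l^2-x_i^2)$, where $I_k$ is an entire power series with nonnegative coefficients.
\end{lemma}

\begin{proof}
If $a+\sqrt s\,G=UxV^\top$, then $\partial x_k/\partial a_j=U_{jk}V_{jk}\in[-1,1]$. So the formula holds with $I_k$ a positive multiple of
\[
\int_{O(N)^2}U_{jk}V_{jk}\exp\Big(\frac Ns\sum_{i,l}a_ix_lU_{il}V_{il}\Big)\dd U\dd V .
\]
Expand the exponential. In each term, $U$ and $V$ appear through the same monomial, so the integral is a square.
\end{proof}

Call $a$ \emph{$\rho$-regular} if $a_N=O(n)$ and $\#\{k:a_k\le x\}$ differs by $O(n)$, uniformly in $x$, from $N$ times the distribution function of the quarter-circle law on $[0,2\sqrt\rho]$. Here $\rho\in[\frac12,2]$, and our statements hold for every fixed choice of the implied constants. For a fixed choice, regularity confines each $a_k$ to an interval. The regular set is thus convex and closed under coordinatewise minima. Summation by parts gives, on this set,
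\begin{equation}\label{e:reg}
|m_\eta-\bar m(\rho,\eta)|\le\frac{Cn}{N\eta},\qquad|\dot m_\eta|\le C+\frac{Cn}{N\eta^2},
\end{equation}
where $\bar m>0$ solves $\rho\bar m^2+\eta\bar m=1$.

By Lemma \ref{l:local}, $\sqrt\rho\,H$ is $\rho$-regular with overwhelming probability. Moreover, if $a$ is $\rho$-regular and $\rho,s\le1$, then $a+\sqrt s\,G$ is $(\rho+s)$-regular with overwhelming probability. To see this, take an independent Gaussian matrix $G_0$. When $\sqrt\rho\,G_0$ is regular, moving $O(n)$ of its singular values gives matrices whose ordered singular values lie below and above $a$. After adding $\sqrt s\,G$, both are rank $O(n)$ perturbations of $\sqrt\rho\,G_0+\sqrt s\,G$. Interlacing and Lemma \ref{l:mono} give the claim.

\begin{lemma}\label{l:grad}
If $a$ is $\rho$-regular, $\rho\le1$ and $n/N\le\eta\le s\le1$, then
\[
\sum_k\int g_\eta(x_k)\dd\omega_k\le Cg_s(a_j)+\negl .
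\]
\end{lemma}

\begin{proof}
We use characteristics, as in \cite{Bou,Wan}. Solve $\eta'(r)=-\bar m(\rho+r,\eta(r))$ with $\eta(s)=\eta$. Then $\eta(r)$ is comparable to $\eta+s-r$. The generator of $P_r$ is $1/(2N)$ times the Laplacian, and $N\nabla m=\partial_\eta\xi$. By Lemma \ref{l:calc},
\[
\frac{\mathrm d}{\mathrm dr}P_rm_{\eta(r)}=P_rQ,\qquad Q=(m-\bar m)\dot m-\frac1{4N}\partial_\eta\Big(\frac m\eta+\dot m\Big).
\]
We have $|\partial_\eta^lg_\eta|\le C\eta^{-l}g_\eta$ for $l=1,2$. On $(\rho+r)$-regular configurations, \eqref{e:reg} therefore gives
\[
|\partial_kQ|\le C\Big(1+\frac n{N\eta(r)^2}\Big)g_{\eta(r)}(x_k).
\]
Elsewhere $\partial_kQ$ is polynomially bounded. By Lemma \ref{l:pos}, the function $y(r)=-\partial_jP_rm_{\eta(r)}(a)\ge0$ satisfies
\[
y'\le C\Big(1+\frac n{N\eta(r)^2}\Big)y+\negl .
\]
The coefficient has bounded integral over $[0,s]$, and $y(0)=g_{\eta(0)}(a_j)\le Cg_s(a_j)$. Gr\"onwall's inequality bounds $y(s)$, which is the sum in the statement.
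\end{proof}

We will repeatedly integrate such bounds. If $a,a'$ are $\rho$-regular, then the integral of $\sum_jg_s(x_j)\dd x_j$ along the segment from $a\wedge a'$ to $a$ equals $m_s(a\wedge a')-m_s(a)$. By \eqref{e:reg}, on the regular set,
\begin{equation}\label{e:osc}
|\partial_j\Phi|\le Ag_s(x_j)+\negl\ \text{ for all }j\quad\Longrightarrow\quad\operatorname{osc}\Phi\le\frac{CAn}{Ns}+\negl .
\end{equation}

\subsection{Proof of Theorem \ref{t:univ}}

\emph{Step 1: Regularization.} We may assume $f(-\infty)=0$. Let $\chi$ be smooth and nonincreasing, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Put $F=f\circ S$ and
\[
\tilde F=\int f'(y)\,\chi\Big(\sum_k\chi\big(N^\delta(\log(Nx_k)-y)\big)\Big)\dd y .
\]
Both $\partial_kF$ and $\partial_k\tilde F$ are $O(N)$. They vanish unless $K^{-1}\le Nx_1\le Nx_k\le K$, for some $K=K(f)$. In this region $N\le Cn^3g_\eta(x_k)$, where $\eta=n/N$.

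If $x_2>e^{N^{-\delta}}x_1$, then $\tilde F=\int f'(y)(\chi\circ\chi)(N^\delta(S-y))\dd y$, whose derivative in $S$ is $f'(S)+O(N^{-\delta})$. Otherwise $x_1^2/(x_2^2-x_1^2)\ge cN^\delta$. With $\zeta(x)=x\chi(Nx-K)$, we conclude that
\begin{equation}\label{e:Fgrad}
|\partial_k\tilde F|\le Cn^3g_\eta(x_k),\qquad|\partial_k(F-\tilde F)|\le Cn^3N^{-\delta}g_\eta(x_k)\Big(1+\frac{x_1\zeta(x_1)}{x_2^2-x_1^2}\Big).
\end{equation}
The following level repulsion estimate is proved in Appendix \ref{a:univ}.

\begin{lemma}\label{l:rep}
For $1$-regular $a$ and $s=t$, the measures of Lemma \ref{l:pos} satisfy
\[
\int g_\eta(x_k)\frac{x_1\zeta(x_1)}{x_2^2-x_1^2}\dd\omega_k\le Cn^2\int g_\eta(x_k)\dd\omega_k+\negl .
\]
\end{lemma}

By \eqref{e:Fgrad}, Lemmas \ref{l:pos}--\ref{l:rep} and \eqref{e:osc}, the oscillation of $P_t(F-\tilde F)$ on the $1$-regular set is $O(n^6N^{-\delta}/d)=o(1/d)$. Fix a $1$-regular $a^*$ and define
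\[
U=d\,\big(P_t\tilde F-P_t\tilde F(a^*)\big).
\]
Then $d\,V_f(H,\lambda G)=(\Var U(H))^{1/2}+o(1)$. Since \eqref{e:univ} holds for Gaussian data, it suffices to prove
\begin{equation}\label{e:goal}
\E\Phi(H)-\E\Phi(G)\to0\qquad\text{for }\Phi=U\text{ and }\Phi=U^2 .
\end{equation}
The same lemmas give, on the $1$-regular set,
\begin{equation}\label{e:U}
|\partial_jU|\le Cn^3d\,g_t(x_j)+\negl,\qquad|U|\le Cn^4 .
\end{equation}
Both $U$ and its gradient are polynomially bounded everywhere.

\emph{Step 2: Relaxation.} Let $s=N^{-\eps_0}$. By \cite[Lemma 3.4]{EYY}, there is $H_0$ satisfying \eqref{e:class}, with a possibly different $\theta$, for which the standardized entries of $H_1=\sqrt{1-s}\,H_0+\sqrt s\,G$ match those of $H$ in three moments, and in the fourth up to $O(s)$.

Apply Lemma \ref{l:grad} with $\eta=t$ and $\rho=1-s$. By \eqref{e:U} and \eqref{e:osc}, the oscillation of $P_s\Phi$ on the $(1-s)$-regular set is $O(n^8t/s)=o(1)$. Hence $\E\Phi(H_1)=\E\Phi(G)+o(1)$.

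\emph{Step 3: Comparison.} Replace the entries of $H$ by those of $H_1$ one at a time. Let $B$ be an intermediate matrix with the current entry $(i,j)$ set to zero, and let $U_B(z)=U(B+ze_ie_j^\top)$. The next lemma is also proved in Appendix \ref{a:univ}.

\begin{lemma}\label{l:der}
For each fixed $k$, with overwhelming probability $|U_B^{(k)}(z)|\le CN^{1+3k\delta}$ for all $|z|\le\frac1{20}$. Deterministically, $U_B^{(k)}$ is polynomially bounded on $\R$.
\end{lemma}

Rank one perturbations preserve regularity. So \eqref{e:U} gives $|U_B|\le N^\delta$ on the whole interval $|z|\le\frac1{20}$, with overwhelming probability. On this interval we apply the Landau--Kolmogorov inequality
\[
\|h^{(l)}\|_\infty\le C\|h\|_\infty+C\|h\|_\infty^{1-l/k}\|h^{(k)}\|_\infty^{l/k}
\]
with $k=\lceil1/\delta\rceil$. It gives $|U_B^{(l)}|\le CN^{21\delta}$ for $l\le5$.

Expand $U_B$ and $U_B^2$ to fourth order in the exchanged entry, which is independent of $B$. Summing over the $N^2$ entries, we obtain
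\[
|\E\Phi(H)-\E\Phi(H_1)|\le CN^{42\delta}(s+N^{-1/2})=o(1).
\]
This proves \eqref{e:goal}, and hence \eqref{e:univ}. The remaining assertions follow from Lemma \ref{l:coupling}. \qed

\section{Condition Number}\label{s:cond}

We prove Theorem \ref{t:limits}(ii). Let $X=\sqrt q\,(H+\lambda G)$ with $q=(1+\lambda^2)^{-1}\ge\frac12$, and let $\kappa=\kappa(X)$. Chen and Dongarra \cite{CD} proved that
\begin{equation}\label{e:cd}
cN/x\le\P(\kappa>x)\le CN/x\qquad(x\ge N).
\end{equation}
Suppose that $|\kappa-Y|\prec N^A$ with $A\ge0$ and $Y$ independent of $H$. Put $T=N^{2A+6}$ and $\phi(x)=(|x|\wedge T)^2$.

Gaussian integration by parts along the vector field $XX^\top X$ produces the centered polynomial
\[
L_2(X)=N\Tr(X^\top X)^2-(2N+1)\Tr X^\top X .
\]
It has components in the second and fourth chaos only. By invariance, the second chaos component is a multiple of $\|X\|_F^2-N$, which is independent of $\kappa$. The derivative of $\kappa$ along the field is $\kappa(\sigma_N^2-\sigma_1^2)$. Therefore
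\[
\E[\phi(\kappa)L_2(H)]=q^2\E[\phi(\kappa)L_2(X)]=2q^2\E\big[\kappa^2(\sigma_N^2-\sigma_1^2);\kappa<T\big]\ge cNT .
\]
The last step uses \eqref{e:cd} and the fact that $\sigma_N^2-\sigma_1^2\ge1$ with overwhelming probability.

On the other hand, $\E[\phi(Y)L_2(H)]=0$. With overwhelming probability,
\[
|L_2(H)|\le CN^2,\qquad|\phi(\kappa)-\phi(Y)|\le N^{A+1}\big(2(\kappa\wedge T)+N^{A+1}\big).
\]
Since $\E(\kappa\wedge T)\le CN\log T$, we get $\E[\phi(\kappa)L_2(H)]\le CN^{2A+5}$. This contradicts the lower bound. \qed

\section{Rectangular Matrices}\label{s:rect}

We prove Theorem \ref{t:limits}(iii). Let $X=(H+G)/\sqrt2$ and $L_1(H)=N\|H\|_F^2-MN$. This variable lies in the second chaos, and $\|L_1\|_2=\sqrt{2MN}\le2N$. By independence, integration by parts and the homogeneity of $\sigma_1$,
\[
\E\big[(\sigma_1(H+G)-Y)L_1(H)\big]=\frac{\E[\sigma_1(X)L_1(X)]}{\sqrt2}=\frac{\E\sigma_1(X)}{\sqrt2}
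\]
for $Y\in L^2$. Gordon's inequality \cite[Theorem II.13]{DS} gives
\[
\E\sigma_1(X)\ge\sqrt{M/N}-1\ge\frac{M-N}{(1+\sqrt2)N},
\]
and Cauchy--Schwarz yields the stated bound. If \eqref{e:wang} held, truncating $Y$ to $[0,10]$ would give an $L^2$ error of $N^{-2+o(1)}$. This is impossible when $M-N\ge N^{\eps_0}$. \qed

\appendix

\section{Auxiliary Results}

\begin{lemma}\label{l:calc}
For $N\times N$ matrices, $D\xi$ is symmetric, $\Tr M^\top\xi=N(1-\eta m)$, $\|\xi\|_F^2\le Nm/\eta$, and
\[
\dv\xi=N^2m^2-\frac N2\Big(\frac m\eta+\dot m\Big),\qquad\|D\xi\|_F^2\le\frac{N^2}2\Big(\frac{m^2}{\eta^2}+\dot m^2\Big).
\]
\end{lemma}

\begin{proof}
Put $p_k=\eta/(x_k^2+\eta^2)$ and $r_k=x_k/(x_k^2+\eta^2)$. In the singular bases of $M$, we have $(D\xi[B])_{kl}=p_kp_lB_{kl}-r_kr_lB_{lk}$. This operator has trace $(\sum p_k)^2-\sum r_k^2$, and its squared Frobenius norm is at most $(\sum p_k^2)^2+(\sum r_k^2)^2$. Finally, $\sum(r_k^2+p_k^2)=Nm/\eta$ and $\sum(r_k^2-p_k^2)=N\dot m$.
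\end{proof}

\begin{lemma}\label{l:schur}
For a square matrix $M=\left(\begin{smallmatrix}h&b_2^\top\\b_1&M'\end{smallmatrix}\right)$ with $h\in\R$, define
\begin{gather*}
\beta_0=b_1^\top\xi(M')b_2,\qquad\beta_1=\eta b_1^\top(M'M'^\top+\eta^2)^{-1}b_1,\qquad\beta_2=\eta b_2^\top(M'^\top M'+\eta^2)^{-1}b_2,\\
\Delta=(h-\beta_0)^2+(\eta+\beta_1)(\eta+\beta_2).
\end{gather*}
Then $\det(M^\top M+\eta^2)=\Delta\det(M'^\top M'+\eta^2)$, and
\[
\xi(M)_{11}=\frac{h-\beta_0}\Delta,\qquad\eta(MM^\top+\eta^2)^{-1}_{11}=\frac{\eta+\beta_1}\Delta,\qquad\eta(M^\top M+\eta^2)^{-1}_{11}=\frac{\eta+\beta_2}\Delta .
\]
Also $|m(M)-m(M')|\le C/(N\eta)$. If $M'$ is fixed and $b_1,b_2$ have i.i.d.\ $\mathcal N(0,1/N)$ entries, then $\beta_0$, $\beta_1-m(M')$ and $\beta_2-m(M')$ have $L^4$ norms at most $C\sqrt{m(M')/(N\eta)}$.
\end{lemma}

\begin{proof}
The identities are the Schur complement formula for $\left(\begin{smallmatrix}-i\eta&M\\M^\top&-i\eta\end{smallmatrix}\right)$, and the bound on $m$ follows from interlacing. The three random variables are centered, with variance at most $2m(M')/(N\eta)$. By Gaussian hypercontractivity, $\|P\|_4\le3\|P\|_2$ for every polynomial $P$ of degree at most two.
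\end{proof}

\begin{lemma}[{\cite[Theorem 2.4 and Proposition 2.5]{BKMS}}]\label{l:mono}
If $\sigma_k(A)\le\sigma_k(B)$ for all $k$, then $A+\sqrt s\,G$ and $B+\sqrt s\,G$ can be coupled so that their singular values satisfy the same inequalities. For every $A$, we have $\P(\sigma_1(A+G)\le x)\le Nx$.
\end{lemma}

The assumption of distinct singular values made in \cite{BKMS} is removed by taking limits.

\begin{lemma}[{\cite[Theorem 1.1 and (1.13)]{AEK}}]\label{l:local}
Let $H$ satisfy \eqref{e:class} and fix $\eps\in(0,1)$. The following hold with overwhelming probability. The counting function of the singular values is within $N^\eps$ of its quarter-circle prediction. All entries of the resolvent of $\left(\begin{smallmatrix}0&H\\H^\top&0\end{smallmatrix}\right)$ at $x+iN^{-1+\eps}$, $|x|\le1$, are bounded by $2$.
\end{lemma}

We also use the standard fact that $\|H\|\le3$ with overwhelming probability.

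\section{Proofs for Arbitrary Noise}\label{a:any}

\subsection{Proof of Lemma \ref{l:nu}}

\emph{Step 1: A reference law for the singular vectors.} Let $\pi$ be the law on pairs of unit vectors with density proportional to $\exp(-\frac N2(w^2+|b_1|^2+|b_2|^2))$, and put $\eta_*=d/(N-d)$. We claim that
\begin{equation}\label{e:pi}
\E_\pi(|b_i|^2-\eta_*)_+^2+\E_\pi w^2\le Cd/N^2=C\eta^2/d\qquad(i=1,2).
\end{equation}
Note that $w^2+|b_2|^2=|W^\top u|^2$. Given $u$, the density of $v$ is therefore proportional to $e^{-Ny/2}$, where
\[
y=|b_1|^2=v^\top Bv,\qquad B=W^\top(1-uu^\top)W\le W^\top W .
\]
For a symmetric matrix $T$, integration by parts on the sphere along $\psi(y)(Tv-(v^\top Tv)v)$ gives, conditionally on $u$,
\begin{equation}\label{e:sphere}
\E\big[\psi(y)\big(Nv^\top(1+B-y)Tv-\Tr T\big)\big]=2\E\big[\psi'(y)\,v^\top(B-y)Tv\big].
\end{equation}

First take $T=B(1+B)^{-1}$ and $\psi(y)=(1+y)(y-\eta_*)_+$. We have $\Tr T\le d$ and $v^\top(B-y)Tv\le y$. Jensen's inequality gives $v^\top Tv\le y/(1+y)$, so $v^\top(1+B-y)Tv\ge y/(1+y)$. With $z^2=\E(y-\eta_*)_+^2$, we obtain
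\[
(N-d)z^2\le2\E[y+2y^2]\le2(\eta_*+z)+8(\eta_*^2+z^2).
\]
Thus $z^2\le Cd/N^2$. The bound for $b_2$ follows by symmetry.

Next take $\psi=1$ and $T=ee^\top$, where $e$ is a unit eigenvector of $B$. Then \eqref{e:sphere} gives $\E[(1-y)(e^\top v)^2]\le1/N$. Hence
\[
\tfrac12\E(e^\top v)^2\le1/N+\E(y-\tfrac12)_+\le1/N+z^2\le C/N .
\]
By sign symmetry, $\E[vv^\top\mid u]$ is diagonal in an eigenbasis of $B$, so its norm is at most $C/N$. It follows that $\E_\pi w^2\le\frac CN\E_\pi(w^2+|b_2|^2)$, which completes the proof of \eqref{e:pi}.

\emph{Step 2: The determinant weight.} Under $\nu$, the law of $(u,v)$ is $\pi$ weighted by
\[
J(u,v)=\E\det(W'+G')^2=N\int_0^\infty e^{-Nz}\det(W'^\top W'+z)\dd z,
\]
where $G'$ has i.i.d.\ $\mathcal N(0,1/N)$ entries. To see the equality, expand in the minors of $G'$. They are orthogonal, and a $k\times k$ minor has second moment $k!/N^k$.

The integrand is increasing on $(0,\frac12]$, because there $\Tr(W'^\top W'+z)^{-1}\ge2(N-1)-4d\ge N$. So the range $z\ge\frac14$ carries at least half of the integral. In this range, Lemma \ref{l:schur} shows that the ratio
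\[
\det(W^\top W+z)/\det(W'^\top W'+z)
\]
is always at least $z$, and is at most $Cz$ when $|w|,|b_1|,|b_2|\le1$. By \eqref{e:pi}, this last event has $\pi$-probability at least $\frac12$. Therefore $\sup J\le C\E_\pi J$, and \eqref{e:pi} also holds under $\nu$.

\emph{Step 3: The quadratic forms.} Given $(u,v)$, choose orthonormal bases of $u^\perp$ and $v^\perp$ whose first vectors are parallel to $b_1$ and $b_2$. Apply Lemma \ref{l:schur} to $H'$ in these bases. Denote its corner by $h'$, its minor by $H''$, and its quadratic forms by $\beta_i'$. Then
\begin{equation}\label{e:betas}
\beta_1\le\frac{|b_1|^2}{\beta_2'},\qquad\beta_2\le\frac{|b_2|^2}{\beta_1'},\qquad|\beta_0|\le\frac{|b_1||b_2||h'-\beta_0'|}{\beta_1'\beta_2'} .
\end{equation}
Given $(u,v,H'')$, the first row and column of $H'$ have the Gaussian law weighted by $P^2/\E P^2$, where $P=\det(H'+W')$. This is a polynomial of degree at most two in those entries, so the weight has $L^2$ norm at most $9$. On $\{m(H'')\le4\}\supset\Omega'$, Cauchy--Schwarz and Lemma \ref{l:schur} show that $h'-\beta_0'$, $\beta_1'-m(H'')$ and $\beta_2'-m(H'')$ have conditional second moments $O(1/d)$.

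Consequently, on $\Omega'$ and outside an event of $\nu$-probability $O(1/d)$, we have $\beta_1',\beta_2'\ge\frac14$ and $|b_1|^2,|b_2|^2\le2\eta$. There $|\beta_0|\le32\eta|h'-\beta_0'|$, which gives the bound on $\beta_0$. In the same way, $|b_i|^2\le(1+o(1))\eta$ and $\beta_i'=m(H')+o(1)$ for $i=1,2$ on $\Omega'$, outside an event of probability $o(1)$. The last assertion now follows from \eqref{e:betas}. \qed

\subsection{Proof of Lemma \ref{l:tight}}

The lower tail follows from Lemma \ref{l:mono}. For the upper tail we may assume that $W$ is diagonal, and we let $\eta$ vary in $[1/N,\frac12]$. Fix a small absolute constant $c_0$. Since $d=o(N)$, at least $3N/4$ indices satisfy $|W_{ii}|\le c_0$.

Applying Lemma \ref{l:schur} at each diagonal position writes $m(X)$ as the average of $N$ nonnegative terms $(\eta+\beta_1)/\Delta$. Call an index good if $|h-\beta_0|\le2c_0$ and both $\beta_1$ and $\beta_2$ are within $c_0$ of $m(X)$. Consider the event $\frac15\le m(X)\le\frac25$. On it we have $\frac15\le\eta+m(X)\le\frac9{10}$, so each good term is at least $1$ if $c_0$ is small. Hence at most $2N/5$ indices are good. For an index with $|W_{ii}|\le c_0$, the probability that this event occurs and the index is not good is $O(1/(N\eta))$. Markov's inequality gives
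\[
\P\big(\tfrac15\le m_\eta(X)\le\tfrac25\big)\le C/(N\eta).
\]

The matrix $W$ is the sum of one of rank $o(N)$ and one of norm $o(1)$. So Jensen's inequality gives $m_{1/2}(X)=m_{1/2}(H)+o(1)\ge\frac25-o(1)$ with probability $1-o(1)$. Since $m_{\eta/2}\ge m_\eta/2$, a union bound over dyadic scales shows that
\[
\P\big(m_\eta(X)\le\tfrac25\big)\le C/(N\eta)+o(1)\qquad\text{for dyadic }\eta .
\]
If $\sigma_1(X)>\eta'$, then $m_\eta(X)\le2(\eta/\eta')m_{\eta'}(X)$. For $\eta'\ge1/N$, Lemma \ref{l:mono} and \eqref{e:loop} give $\E m_{\eta'}(X)\le\E m_{\eta'}(H)\le C$. Taking $\eta'=K/N$ and a dyadic $\eta$ of order $\sqrt K/N$, we obtain $\P(N\sigma_1(X)>K)\le C/\sqrt K+o(1)$. \qed

\section{Proofs for Universality}\label{a:univ}

\begin{proof}[Proof of Lemma \ref{l:rep}]
Integrate by parts along $\sum_{l\ge2}\zeta(x_l)\partial_l$ against $g_\eta(x_k)\dd\omega_k$. There is no boundary term, because the density vanishes when $x_l=x_{l+1}$ and the field is tangent to $\{x_1=0\}$. The derivative of $I_k$ is nonnegative by Lemma \ref{l:pos}. The logarithmic derivative of the Vandermonde factor is
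\[
2\sum_{l\ge2}\frac{x_1\zeta(x_1)}{x_l^2-x_1^2}+2\sum_{i<l}\frac{x_l\zeta(x_l)-x_i\zeta(x_i)}{x_l^2-x_i^2}.
\]
The first sum has nonnegative terms and contains the one to be estimated. It therefore suffices to bound all the remaining terms.

A term of the second sum vanishes unless $Nx_i\le K+1$, and it is $O(1\wedge(Nx_l)^{-2})$. So this sum is $O(n^2)$ on regular configurations. On the same set, the divergence $\sum_{l\ge2}\zeta'(x_l)$ is $O(n)$ and the Gaussian factor contributes $\frac Nt\sum_{l\ge2}x_l\zeta(x_l)=O(n/d)$. Finally, $|\zeta g_\eta'|\le3g_\eta$. Off the regular set these terms are polynomially bounded, and they contribute $\negl$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:der}]
Let $\mathcal G$ be the resolvent at $x+iy$ of the symmetrization of $B+\sqrt t\,G+ze_ie_j^\top$. By Lemma \ref{l:local} and the resolvent identity, with overwhelming probability its entries are $O(1)$ for $y=n/N$, $|x|\le\frac12$ and $|z|\le\frac1{20}$. The Ward identity gives $|(\mathcal G^2)_{ab}|\le\max_c|\mathcal G_{cc}|/y$. Integrating in $y$ shows that the entries are $O(n/(Ny))$ for $0<y\le n/N$. It follows that
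\[
|\partial_z^k\Tr\mathcal G|\le Cy^{-1}\big(n/(Ny)\big)^k .
\]

For $y_0\in\operatorname{supp}f'$, the even function $\varphi(x)=\chi(N^\delta(\log(N|x|)-y_0))$ is supported in $|x|\le K/N$. Its $l$-th derivative is $O(\ell^{-l})$, where $\ell=N^{-1-\delta}$. Take its almost analytic extension of order $k+1$, cut off at $|y|\le2\ell$. The $\bar\partial$-derivative of this extension is $O(\ell^{-k-2}|y|^{k+1})$. The Helffer--Sj\"ostrand formula gives, for $k\ge1$,
\[
\Big|\partial_z^k\sum_l\varphi(x_l)\Big|\le\frac C{N\ell}\Big(\frac n{N\ell}\Big)^k\le CN^{3k\delta}.
\]
By the chain rule, the same bound holds for $\partial_z^k\tilde F$. Using only $\|\mathcal G\|\le1/|y|$ gives a deterministic polynomial bound. By Markov's inequality, the exceptional event has conditional probability $\negl$ given $B$, with overwhelming probability. Averaging over $G$ and multiplying by $d\le N$ proves the lemma.
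\end{proof}

\end{document}
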